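# A Short Proof of the Equivalence of Central Paths, Proximal-Point Sequences and Cauchy Trajectories in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the theorem of da Cruz Neto, Ferreira, Oliveira and Silva on central paths of primal and dual strictly feasible semidefinite programs. Their two alternative hypotheses on the strictly convex barrier are replaced by a single weaker one. Under it, a compactness argument inside the open cone shows that the central path exists. One identity then shows that its cluster points are optimal and that the path of a generalized distance contains the corresponding proximal-point sequence. If the barrier extends continuously to the boundary and the analytic center of the solution set is unique, the path converges to that center. If the Hessian of the barrier is positive definite, the path of the generalized distance is the unique Cauchy trajectory from its starting point.

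**Keywords** Central path · Generalized proximal-point methods · Cauchy trajectory · Semidefinite programming · Bregman distance

## 1 Introduction

For a linear objective, a barrier function gives three ways of approaching the solution set: the central path, the proximal-point method with the associated Bregman distance, and steepest descent in the Hessian metric. Bayer and Lagarias [1] linked the first and third in linear programming with the logarithmic barrier. Iusem et al. [2] related all three for general barriers.

The semidefinite version is due to da Cruz Neto et al. [3]. They work under either of two assumptions, A3 and A4 below, and prove existence of the path separately for each. They verify the assumptions again for the Bregman distance, take the basic asymptotic properties from arguments in [2], and obtain the equivalences by computing with multipliers. López and Ramírez [4] later studied spectrally defined barriers.

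The most direct treatment we know is that of Alvarez et al. [5]. There the equivalence follows in a few lines once the gradient flow is known to exist for all time [5, Proposition 3.2]. The work lies in that existence result [5, Theorem 4.1], which uses a continuation argument, limits of normalized gradients and two lemmas on normal cones. It also requires a positive definite, locally Lipschitz Hessian, which the existence theorem of [3] does not. Alternatively, one can extend the barrier to the boundary and use the theory of essentially smooth functions with the subdifferential sum rule [6, Theorems 23.8 and 26.1]. The recent account of De Marchi et al. [7, Sect. 4.3] takes solvability of the subproblems as an assumption.

In this paper we prove the main result of [3], that is, its Theorems 3.1, 3.2, 4.1, 4.2 and 5.1 together with its Proposition 3.1, by elementary calculus. Three observations do the work.

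- Each of A3 and A4 implies the mixed pair A3(ii), A4(ii). This pair suffices, so the two cases need not be kept apart.
- Any strictly feasible point can be replaced, without increasing the penalized objective, by a point of one explicit compact subset of the open cone. Existence and strict feasibility therefore come together, with no extension to the boundary, normal cones or differential equations.
- The Bregman distance to a point of the path equals the penalized objective minus its minimum. This gives both the asymptotics and the proximal-point theorem, with no multipliers and no summation.

The simplification lies mainly in the first two observations. The other ingredients are known. The compact set is modeled on the coercivity conditions for variational inequalities [8, Sect. 2.2]. The third observation is a form of the three-point identity of Chen and Teboulle [9], and the estimate drawn from it is a variant of [5, Proposition 4.1]. The selection of the analytic center is the usual viscosity argument [10], also used in [3]. The change of variable in Sect. 5 comes from [1, 5].

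Three conditions implicit in [3] are made explicit here. The analytic center must be unique for the statement that the path converges to it (Remark 3.1). The parameters in the converse proximal-point statement must tend to zero (Remark 4.1). The Hessian must be positive definite in order to define a metric (Sect. 5).

Section 2 fixes the assumptions. Sections 3, 4 and 5 treat the central path, the proximal-point method and the Cauchy trajectory, and Sect. 6 contains final remarks.

### 1.1 Notation and Terminology

We write $S^n$ for the symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and the associated norm. The positive semidefinite cone, its interior and its boundary are $S^n_+$, $S^n_{++}$ and $\partial S^n_+$. For $V\in S^n_{++}$ and $X\in S^n_+$,
$$\langle V,X\rangle\ge\lambda_{\min}(V)\operatorname{tr}X\ge\lambda_{\min}(V)\|X\|. \tag{1}$$
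Given a linear map $\mathcal A:S^n\to\mathbb R^m$, we put $L=\operatorname{Null}(\mathcal A)$, so that $L^\perp=\operatorname{Im}\mathcal A^*$. The orthogonal projection onto $L$ is denoted by $Q$.

## 2 Preliminaries

For $C\in S^n$ and $b\in\mathbb R^m$, consider the pair
$$\text{(P)}\ \ \min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad \text{(D)}\ \ \max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\}.$$
Let $\mathcal F$, $\mathcal F^0=\mathcal F\cap S^n_{++}$ and $\mathcal F^*$ be the feasible, strictly feasible and optimal sets of (P). The standing assumptions are those of [3]:

**(A1)** $\mathcal A$ is surjective.

**(A2)** There are $X_0\in\mathcal F^0$ and $(y_0,S_0)$ with $\mathcal A^*y_0+S_0=C$ and $S_0\succ0$.

We fix such points; $X_0$ may be any element of $\mathcal F^0$. The set $\mathcal F^0$ is convex, open in $X_0+L$ and dense in $\mathcal F$. Moreover,
$$\langle C,X\rangle=\langle S_0,X\rangle+b^Ty_0,\qquad X\in\mathcal F. \tag{2}$$
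By (1) and (2), the sublevel sets of $\langle C,\cdot\rangle$ in $\mathcal F$ are compact.

Throughout, $\varphi:S^n_{++}\to\mathbb R$ is strictly convex and $C^2$. Its generalized (Bregman) distance is
$$D_\varphi(X,Y)=\varphi(X)-\varphi(Y)-\langle\nabla\varphi(Y),X-Y\rangle,$$
which is positive unless $X=Y$. In [3], one of the following is assumed.

**(A3)** (i) $\varphi$ has a continuous extension to $S^n_+$ with bounded sublevel sets.
(ii) $\langle\nabla\varphi(Y_k),\tilde X-Y_k\rangle\to-\infty$ whenever $\tilde X,Y_k\in S^n_{++}$ and $\{Y_k\}$ converges to a point of $\partial S^n_+$.

**(A4)** (i) $\varphi(Y_k)\to+\infty$ whenever $\{Y_k\}\subset S^n_{++}$ converges to a point of $\partial S^n_+$.
(ii) $\langle V,X\rangle+\mu\varphi(X)\to+\infty$ as $\|X\|\to\infty$, for every $V\in S^n_{++}$ and $\mu>0$.

We use instead the single assumption

**(B)** A3(ii) and A4(ii) hold.

**Lemma 2.1** *Each of* A3 *and* A4 *implies* B. *If $\varphi$ satisfies* B, *so does $D_\varphi(\cdot,X_0)$.*

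*Proof* A3(i) implies A4(ii) because $\langle V,X\rangle\ge0$. A4(i) implies A3(ii) because $\langle\nabla\varphi(Y_k),\tilde X-Y_k\rangle\le\varphi(\tilde X)-\varphi(Y_k)$. The function $D_\varphi(\cdot,X_0)$ inherits A3(ii), since its gradient differs from $\nabla\varphi$ by a constant. It satisfies A4(ii) by (1), since it is nonnegative. □

## 3 Central Paths in Semidefinite Programming

Let $h$ be either $\varphi$ or $D_\varphi(\cdot,X_0)$. The *central path* with respect to $h$ is
$$X(t)=\operatorname*{argmin}_{X\in\mathcal F^0}f_t(X),\qquad f_t(X)=t\langle C,X\rangle+h(X),\qquad t>0.$$
The parameter $\mu$ of [3] is $1/t$, so the limit of interest, $\mu\to0$, is $t\to\infty$. For $h=D_\varphi(\cdot,X_0)$ we also allow $t=0$, where $X(0)=X_0$.

**Theorem 3.1** *Under* B, *the function $f_t$ has exactly one minimizer in $\mathcal F^0$ for every $t>0$.*

*Proof* By Lemma 2.1, $h$ satisfies B. Put
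$$K=\{Y\in\mathcal F^0:\ \langle\nabla f_t(Y),X_0-Y\rangle\ge0\},$$
a set that contains $X_0$. By convexity, $f_t\le f_t(X_0)$ on $K$, so $K$ is bounded by (2) and A4(ii). By A3(ii), no sequence in $K$ converges to a point of $\partial S^n_+$. Since $\nabla f_t$ is continuous on $S^n_{++}$, it follows that $K$ is compact.

Given $X\in\mathcal F^0$, let $Y$ minimize $f_t$ on the segment $[X_0,X]$. Then $f_t(Y)\le f_t(X)$. Also $Y\in K$, because moving from $Y$ toward $X_0$ cannot decrease $f_t$. Hence a minimizer of $f_t$ on $K$ is a minimizer on $\mathcal F^0$. It is unique by strict convexity. □

From here on, B is needed only to ensure that the path exists. Since $f_t$ is convex and $\mathcal F^0$ is open in $X_0+L$, for $Y\in\mathcal F^0$ we have
$$Y=X(t)\iff Q\nabla f_t(Y)=0. \tag{3}$$
The difference $f_s-\varphi$ is affine, so $f_s$ and $\varphi$ have the same generalized distance. By (3), the linear term of that distance vanishes on $\mathcal F^0$ when the base point is $X(s)$. Thus $D_\varphi(X,X(s))=f_s(X)-f_s(X(s))$, and adding $(t-s)\langle C,X\rangle$ gives
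$$(t-s)\langle C,X\rangle+D_\varphi(X,X(s))=f_t(X)-f_s(X(s)),\qquad X\in\mathcal F^0. \tag{4}$$

**Theorem 3.2** *Assume* B. *Then:*

(i) *$\langle C,X(t)\rangle$ is nonincreasing and $h(X(t))$ is nondecreasing in $t$;*

(ii) *$\{X(t):t\ge s\}$ is bounded for every $s>0$, and also for $s=0$ if $h=D_\varphi(\cdot,X_0)$;*

(iii) *every cluster point of $X(t)$ as $t\to\infty$ solves* (P);

(iv) *if $\varphi$ extends continuously to $S^n_+$, as it does under* A3, *every such cluster point solves*
$$\text{(S)}\qquad\min\{h(X):X\in\mathcal F^*\}.$$
*In that case, if* (S) *has a unique solution $X^*$, the analytic center of $\mathcal F^*$ with respect to $h$, then $X(t)\to X^*$.*

*Proof* Let $s<t$. The point $X(t)$ minimizes the left-hand side of (4), and $D_\varphi\ge0$. Therefore
$$\langle C,X(t)\rangle\le\langle C,X\rangle+\frac{D_\varphi(X,X(s))}{t-s},\qquad X\in\mathcal F^0. \tag{5}$$
Taking $X=X(s)$ gives $\langle C,X(t)\rangle\le\langle C,X(s)\rangle$, and hence (ii). Together with $f_s(X(s))\le f_s(X(t))$, this gives $h(X(s))\le h(X(t))$, which completes (i). Letting $t\to\infty$ in (5) gives (iii), since $\mathcal F^0$ is dense in $\mathcal F$.

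In case (iv), the inequality $f_t(X(t))\le f_t(X)$ extends by continuity to all $X\in\mathcal F$. For $X\in\mathcal F^*$ we have $\langle C,X\rangle\le\langle C,X(t)\rangle$, so $h(X(t))\le h(X)$. By continuity and (iii), every cluster point solves (S). Finally, a bounded path with only one cluster point converges. □

**Remark 3.1** In [3, Theorem 3.2], $X^*$ is introduced as the unique solution of (S). Uniqueness holds when the extension of $\varphi$ is strictly convex, but it does not follow from A3. Take $n=3$ and
$$\varphi(X)=(\operatorname{tr}X)^2-(\det X)^{1/4}.$$
With $M=X^{-1/2}HX^{-1/2}$, the second derivative of $-(\det X)^{1/4}$ in a direction $H\ne0$ is $\frac14(\det X)^{1/4}\big(\|M\|^2-\frac14(\operatorname{tr}M)^2\big)>0$. So $\varphi$ is strictly convex on $S^3_{++}$. A3(i) follows from $\det X\le(\operatorname{tr}X)^3$, and A3(ii) from
$$(\det X)^{1/4}\langle X^{-1},\tilde X\rangle\ge\lambda_{\min}(\tilde X)\,\lambda_{\min}(X)^{-1/4}.$$
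Yet for the problem $\min\{X_{33}:\operatorname{tr}X=1,\ X\succeq0\}$, the optimal set is a disc on which $\varphi\equiv1$.

## 4 Central Paths and Generalized Proximal-Point Methods

Given numbers $\lambda_k>0$, the *proximal-point sequence* starting at $X_0$ is defined by
$$X_{k+1}=\operatorname*{argmin}_{X\in\mathcal F^0}\{\langle C,X\rangle+\lambda_kD_\varphi(X,X_k)\},\qquad k\ge0.$$
In this section and the next, $h=D_\varphi(\cdot,X_0)$.

**Theorem 4.1** *Assume* B. *The proximal-point sequence is well defined, and*
$$X_k=X(t_k),\qquad t_k=\sum_{j=0}^{k-1}\lambda_j^{-1}.$$
*Conversely, if $\mu_1>\mu_2>\cdots$ and $\mu_k\to0$, there are $\lambda_k>0$ with $\sum_k\lambda_k^{-1}=\infty$ such that $X_k=X(1/\mu_k)$ for all $k\ge1$.*

*Proof* We have $X_0=X(0)$. If $X_k=X(t_k)$, then (4) with $s=t_k$ and $t=t_{k+1}$ reads
$$\langle C,X\rangle+\lambda_kD_\varphi(X,X_k)=\lambda_k\big(f_{t_{k+1}}(X)-f_{t_k}(X_k)\big),\qquad X\in\mathcal F^0.$$
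The unique minimizer of this function is $X(t_{k+1})$, which completes the induction. For the converse, put $t_0=0$, $t_k=1/\mu_k$ for $k\ge1$, and $\lambda_k=1/(t_{k+1}-t_k)$. □

**Theorem 4.2** *Assume* B *and $\sum_k\lambda_k^{-1}=\infty$. Then $\{X_k\}$ is bounded and its cluster points solve* (P). *If $\varphi$ extends continuously to $S^n_+$, they also solve* (S), *and $\{X_k\}$ converges to the analytic center with respect to $D_\varphi(\cdot,X_0)$ whenever that center is unique.*

*Proof* Since $X_k=X(t_k)$ and $t_k\to\infty$, Theorem 3.2 applies. □

**Remark 4.1** The condition $\mu_k\to0$ cannot be omitted from the converse. If $QC\ne0$, then (3) shows that $t\mapsto X(t)$ is injective. This forces $t_k=1/\mu_k$, and so $\sum_k\lambda_k^{-1}=\lim_k1/\mu_k$.

## 5 Central Paths and Cauchy Trajectories in Riemannian Manifolds

Suppose that $\nabla^2\varphi$ is positive definite, so that $\langle\nabla^2\varphi(Y)\,\cdot,\cdot\rangle$ is a Riemannian metric on $\mathcal F^0$. The gradient of $\langle C,\cdot\rangle|_{\mathcal F^0}$ at $Y$ is the vector $G(Y)\in L$ determined by
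$$\langle\nabla^2\varphi(Y)G(Y),V\rangle=\langle C,V\rangle,\qquad V\in L. \tag{6}$$
This is the vector given by the projection formula [3, (9)], which will not be needed. A *Cauchy trajectory* from $X_0$ is a differentiable curve $Z:[0,\beta)\to\mathcal F^0$ with
$$Z'(t)=-G(Z(t)),\qquad Z(0)=X_0.$$

**Theorem 5.1** *Suppose that $\nabla^2\varphi$ is positive definite and that the central path with respect to $D_\varphi(\cdot,X_0)$ exists for all $t\ge0$, as it does under* B. *Then this path is a $C^1$ Cauchy trajectory from $X_0$, and every Cauchy trajectory from $X_0$ is a restriction of it. If $\nabla\varphi(X_0)\in\operatorname{Im}\mathcal A^*$, it is also the central path with respect to $\varphi$, for all $t\ge0$.*

*Proof* Define $g:\mathcal F^0\to L$ by $g=Q\nabla\varphi$. Then (3) becomes
$$Y=X(t)\iff g(Y)=g(X_0)-tQC. \tag{7}$$
The derivative $g'(Y)=Q\nabla^2\varphi(Y)|_L$ is positive definite on $L$, hence invertible. By (7) and the inverse function theorem, $X(t)$ is $C^1$.

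Condition (6) says that $g'(Y)G(Y)=QC$. Thus, for any differentiable curve $Z$ in $\mathcal F^0$ with $Z(0)=X_0$, the following identities in $t$ are equivalent:
$$Z'=-G(Z)\iff(g\circ Z)'=-QC\iff g(Z(t))=g(X_0)-tQC\iff Z(t)=X(t).$$
Finally, if $\nabla\varphi(X_0)\in L^\perp$, then $D_\varphi(\cdot,X_0)-\varphi$ is constant on $\mathcal F^0$, so the two central paths agree. □

By Theorem 3.2(ii), the trajectory is bounded, which is [3, Corollary 5.1].

## 6 Final Remarks

Assumption B is strictly weaker than "A3 or A4". For example, $\varphi(X)=-\operatorname{tr}X^{1/2}$ has gradient $-\frac12X^{-1/2}$ and satisfies B. It is unbounded below and finite on the boundary, so it satisfies neither A3 nor A4.

Besides its main result, [3] quotes from [11, 12] the convergence of the path for $\varphi=-\log\det$. It deduces convergence of the proximal-point sequence when $X_0^{-1}\in\operatorname{Im}\mathcal A^*$. Both facts follow from our results by the method of [11, 12], at the cost of one outside theorem: a semialgebraic real function on a half-line is eventually monotone [13, Chaps. 2 and 3].

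Indeed, suppose that B holds and that $\nabla\varphi$ is semialgebraic, as it is for $-\log\det X$ and $\operatorname{tr}X^{-1}$. By (3), each entry of $X(t)$ is semialgebraic in $t$. By Theorem 3.2(ii), it is bounded for $t\ge1$, and so it converges. By Theorem 4.1, the proximal-point sequence with $\sum_k\lambda_k^{-1}=\infty$ then converges from every $X_0\in\mathcal F^0$. This argument does not say which optimal solution is the limit, and Sects. 2–5 do not depend on it.
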